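# The spectrum of the graph Laplacian detects angular singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of the intrinsic Gaussian graph Laplacian, as the bandwidth $t$ tends to zero, on a closed manifold whose metric is changed near a point by a conformal factor depending only on the direction. On a surface, every non-constant factor produces an eigenvalue bias of exact order $t\log(1/t)$, with an explicit positive coefficient. Hence the singularity is removable if and only if all eigenvalues converge at the usual rate $O(t)$. Exactly one Coifman–Lafon normalization, $\alpha=3/4$, cancels this bias. In dimension three the rate $O(t)$ holds when a weighted eigenvalue of the sphere of directions exceeds $3/4$, and this threshold is sharp. In higher dimensions it always holds.

## 1. Introduction

### 1.1. The graph Laplacian and its eigenvalues

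Let $(\widetilde M,\tilde g)$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$. Fix $x\in\widetilde M$ and put $M=\widetilde M\setminus\{x\}$. Let $g$ be a $C^2$ metric on $M$, uniformly comparable to $\tilde g$. The sampling density $p$ is smooth and positive on $\widetilde M$; its normalization plays no role. Derivatives and integrals refer to $g$ unless marked otherwise. Set
$$k_t(y,z)=(\pi t)^{-d/2}e^{-d_g(y,z)^2/t},\qquad P_tf(y)=\int_M k_t(y,z)f(z)\,dz .$$

**Unnormalized and normalized operators.** The continuous intrinsic graph Laplacian, and its normalization with exponent $\alpha\in\mathbb R$ in the sense of Coifman and Lafon [2006], are
$$\mathcal L_tf=\frac4t\big(fP_tp-P_t(fp)\big),\qquad 
\mathcal L_t^\alpha f=\frac4t\Big(f-\frac{P_t(fw_t)}{P_tw_t}\Big),\quad w_t=\frac{p}{(P_tp)^{\alpha}} .$$
Thus $\mathcal L_t$ is $4\pi^{-d/2}$ times the operator $L_t^{g,int}$ of Pal [2025]. The formal limit is $\mathcal L=-m^{-1}\operatorname{div}(w^2\nabla\,\cdot)$, where
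$$(w,m)=(p,p)\ \text{ for }\mathcal L_t,\qquad (w,m)=(p^{1-\alpha},p^{2-2\alpha})\ \text{ for }\mathcal L_t^\alpha .$$
We define $\mathcal L$ by the energy $E(f)=\int w^2|\nabla f|^2$ on $H^1(\widetilde M)$ and the squared norm $N(f)=\int mf^2$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$.

Write $\lambda_k(t)$ and $\lambda_k^\alpha(t)$ for the min–max values of $\mathcal L_t$ and $\mathcal L_t^\alpha$. Each operator is a compact perturbation of multiplication by a function $\ge c/t$, so min–max values that stay bounded are eigenvalues for small $t$. Such eigenvalues are the large-sample limits of the matrix eigenvalues; see von Luxburg, Belkin and Bousquet [2008].

**Smooth manifolds.** On smooth closed manifolds the bias $\lambda_k(t)-\lambda_k$ is $O(t)$. For versions of this statement with various kernels, see Lebeau and Michel [2010], García Trillos, Li and Venkatraman [2025], and Bae and Polonik [2026]. Curvature terms in mean-value expansions are classical; see Gray and Willmore [1982].

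**Singular spaces.** Lu [2019] treats manifolds with boundary and spaces glued from them. Inagaki [2025] gives error bounds under a lower Ricci bound, including on non-collapsed limit spaces. Divol [2026] bounds the sampling error at fixed bandwidth on a large class of metric measure spaces. These works do not determine the bias created by a singular point.

### 1.2. The singularities considered

Let $(r,\Theta)$ be $\tilde g$-polar coordinates at $x$, with $r=d_{\tilde g}(x,\cdot)$. Suppose that $g=e^{2u}\tilde g$ on $\{0<r\le R\}$, where $R$ is below the injectivity radius.

**Definition 1.1 (tame and angular metrics).** The metric $g$ is *tame* if $u$ is bounded and the sectional curvatures of $g$ are $O(r^{-2})$. It is *angular* if $u=u(\Theta)$ is a $C^2$ function of the direction alone. In that case we put $a=e^u$.

Angular metrics are the locally angularly conformal metrics of Pal [2025], with $\Psi_1=2u$. By Proposition 1.8 and Theorem 1.9 there, they are tame, and the following are equivalent:

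- $a$ is constant;
- $g$ extends continuously across $x$;
- the condition $\int_0^R s\kappa(s)\,ds<\infty$ of Smith and Yang [1992] holds, where $\kappa(s)$ is the supremum of the absolute sectional curvatures on $\{s<r<R\}$.

On a surface with non-constant $a$, the curvature is neither bounded below nor integrable.

Pal shows that $\mathcal L_tf(x)$ grows like $t^{-1/2}$ under a non-degeneracy condition. That condition fails for symmetric factors (Section 6), and the value is taken at the singular point itself. We ask whether the *eigenvalues* can tell that the singularity is not removable.

### 1.3. Main results

Let $\lambda_i=\dots=\lambda_j$ be a maximal block of equal eigenvalues, and let $B$ be a quadratic form on its eigenspace. We write $[B]_i\le\dots\le[B]_j$ for the eigenvalues of $B$ relative to $N$. For a simple eigenvalue with normalized eigenfunction $\phi_k$, this is $[B]_k=B(\phi_k)$.

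**Surfaces.** Here the eigenfunctions of $\mathcal L$ are $C^1$ across $x$ (Section 4), and we put
$$\beta(\phi)=w(x)^2|d\phi(x)|_{\tilde g}^2,\qquad \beta_k=[\beta]_k,\qquad 
\mathcal D(h)=\int_{h<r<R}|d(e^{-u})|^2_{\tilde g}\,d\mathrm{vol}_{\tilde g}.$$

**Theorem 1.2 (Eigenvalue expansion at a tame singularity).** *Let $d=2$ and let $g$ be tame. For every $k$,*
$$\lambda_k(t)=\lambda_k+\tfrac12\,\beta_k\,t\,\mathcal D(\sqrt t)+O(t),\qquad t\downarrow0 .$$
*Moreover $\beta_k>0$ for infinitely many $k$. Consequently $\lambda_k(t)=\lambda_k+O(t)$ for all $k$ if and only if $u$ has finite Dirichlet energy near $x$.*

**Corollary 1.3 (Spectral criterion for removability).** *Let $d=2$ and let $g$ be angular. Then*
$$\lambda_k(t)=\lambda_k+\frac{\beta_k}{4}\Big(\int_0^{2\pi}\frac{a'(\theta)^2}{a(\theta)^4}\,d\theta\Big)\,t\log\frac1t+O(t).$$
*In particular, all eigenvalues converge at rate $O(t)$ if and only if $g$ extends across $x$, and if and only if the Smith–Yang condition holds.*

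Pal also asks about stable renormalizations near non-removable singularities. For the eigenvalue bias on surfaces, the standard family contains exactly one.

**Theorem 1.4 (The normalization $\alpha=3/4$).** *Let $d=2$ and let $g$ be tame. For every $\alpha\in\mathbb R$ and every $k$,*
$$\lambda^\alpha_k(t)=\lambda_k+\tfrac12\Big(1-\frac{4\alpha}3\Big)\beta_k\,t\,\mathcal D(\sqrt t)+O(t).$$
*Here $\lambda_k$ and $\beta_k$ belong to the limit of $\mathcal L_t^\alpha$, and again $\beta_k>0$ for infinitely many $k$.*

Thus the singular bias is positive for the random walk normalization $\alpha=0$, and negative for the density-free normalization $\alpha=1$.

**Higher dimensions.** For an angular metric with $d=3$, let $\mu$ be the first positive eigenvalue of $\mathcal A=-a^{-1}\operatorname{div}_{S^2}(a\nabla_{S^2}\,\cdot)$ on the round sphere. Put $\gamma=\sqrt{\mu+1/4}$.

**Theorem 1.5 (A threshold in dimension three).**

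1. *Suppose that $d\ge4$ and $g$ is tame, or that $d=3$, $g$ is angular and $\mu>3/4$. Then $(\lambda_k(t)-\lambda_k)/t$ has a finite limit for every $k$.*
2. *If $d=3$, $g$ is angular and $\mu=3/4$, then $\lambda_k(t)=\lambda_k+c_k\,t\log(1/t)+O(t)$. All $c_k$ are nonnegative, and at least one is positive.*
3. *If $d=3$, $g$ is angular and $\mu<3/4$, then $\lambda_k(t)=\lambda_k+O(t^\gamma)$.*
4. *Let $d=3$. Fix $\tilde g$, $p$, a smooth radial cutoff $\chi$ equal to $1$ near $x$, and $L>0$. There is $\epsilon>0$ with the following property. If $g=e^{2\chi u(\Theta)}\tilde g$ with $\|u\|_{C^2}\le L$ and $3/4-\epsilon<\mu<3/4$, then $\liminf_{t\downarrow0} t^{-\gamma}(\lambda_k(t)-\lambda_k)>0$ for some $k$.*

All these cases occur (Section 6). We do not prove that the exponent in (3) is attained outside the range in (4). Extrinsic kernels, and joint limits in sample size and bandwidth, are not considered.

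**Remark 1.6 (On the method).** The curvature of a $C^2$ metric cannot be differentiated, so we move each curvature term to its base point with the geodesic flow. The use of this flow and of a smoothing map to compare nonlocal and local energies comes from Burago, Ivanov and Kurylev [2014]. A Euclidean second-order expansion by slicing is in Chambolle, Novaga and Pagliari [2019]. Residuals are measured in the dual energy norm, as in García Trillos, Li and Venkatraman [2025]. Lemma 5.1 is an instance of the method of Kondrat'ev [1967].

### 1.4. Organization of this paper

Section 2 collects local estimates. Section 3 expands the energy and reduces the eigenvalue problem to finite dimensions. Section 4 treats surfaces, Section 5 treats higher dimensions, and Section 6 gives examples. We use the interior De Giorgi–Nash, $W^{2,q}$ and Schauder estimates as in Gilbarg and Trudinger [2001].

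## 2. Local estimates near the singularity

From now on $g$ is tame and $t$ is small. We write
$$h=\sqrt t,\qquad \eta=\min(1,h/r).$$

### 2.1. Rescaled charts and the geodesic flow

The conformal formula for scalar curvature gives $\Delta_{\tilde g}u=O(r^{-2})$ if $d=2$, and $\Delta_{\tilde g}e^{(d-2)u/2}=O(r^{-2})$ if $d\ge3$. At $y\in M$, take $\tilde g$-normal coordinates dilated by $1/r(y)$, on a ball of fixed small radius. We call this the *rescaled chart*.

By the $W^{2,q}$ estimate, $r(y)^{-2}g$ is bounded in $C^{1,1/2}$ in this chart, uniformly in $y$. It is also uniformly elliptic and has bounded curvature. In particular $|du|\le C/r$. Bounded Christoffel symbols exclude short geodesic loops, and bounded curvature excludes nearby conjugate points.

We can therefore fix $\rho=c_0r$ such that $\rho$ is $\frac1{10}$-Lipschitz for $d_g$, and $B_g(y,10\rho(y))$ is a normal ball contained in half of the chart.

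Let $\Gamma$ be the Gaussian measure $(\pi t)^{-d/2}e^{-|v|^2/t}dv$ on each tangent space. Since $d_g\asymp d_{\tilde g}$, for all $i,n\ge0$ we have
$$\int k_t\,(d_g/h)^i\,dz\le C,\qquad \int_{d_g(y,z)\ge\rho(y)/2}k_t\,(d_g/h)^i\,dz\le C\eta(y)^n . \tag{1}$$
The same bounds hold for $\Gamma$, with $|v|$ in place of $d_g$.

A pair $(y,z)$ is *near* if $z=\exp_yv$ with $v\in\mathcal N:=\{|v|<\rho\}$, and *far* otherwise. For $0\le\tau\le1$ put
$$\delta=|v|/r,\qquad v_\tau=\frac{d}{d\tau}\exp(\tau v),\qquad \mathcal N_\tau=\{v_\tau:v\in\mathcal N\}.$$
Then $\{|v|<\rho/2\}\subset\mathcal N_\tau\subset\{|v|<2\rho\}$. The geodesic flow preserves $|v|$ and the Liouville measure, so
$$\int_{\mathcal N}H(v_\tau)\,d\Gamma\,dy=\int_{\mathcal N_\tau}H(v)\,d\Gamma\,dy. \tag{2}$$

In a parallel frame the Jacobi equation reads $\mathsf A''=-\mathsf R\mathsf A$, with $\mathsf A(0)=0$, $\mathsf A'(0)=I$ and $\|\mathsf R\|\le C\delta^2$. Hence $\mathsf A(1)=I-\int_0^1\tau(1-\tau)\mathsf R\,d\tau+O(\delta^4)$. The Jacobian of the exponential map is therefore
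$$j(v)=1-\int_0^1\tau(1-\tau)\operatorname{Ric}(v_\tau,v_\tau)\,d\tau+O(\delta^4). \tag{3}$$

### 2.2. Controlled functions

**Definition 2.1.** A *gauge* $G$ is a finite sum of terms $Ar^{\sigma-1}$ with $A\ge0$ and $0<\sigma\le1$. A continuous function $\phi$ on $\widetilde M$ is *controlled by $G$* if, for every $y$, the $C^{2,1/2}$ norm of $\phi-\phi(x)$ on half of the rescaled chart at $y$ is at most $r(y)G(y)$.

For such $\phi$ and $v\in\mathcal N$, the function $\varphi(\tau)=\phi(\exp\tau v)$ satisfies, on $[0,1]$,
$$|\varphi'|\le CG|v|,\qquad|\varphi''|\le CG|v|\delta,\qquad \operatorname{osc}\varphi''\le CG|v|\delta^{3/2}. \tag{4}$$
Both $r$ and $G$ vary by a bounded factor along this geodesic. Since $G$ is nonincreasing and $rG$ is nondecreasing in $r$, all pairs satisfy
$$|\phi(y)-\phi(z)|\le CG(y)\,d_g(y,z). \tag{5}$$

Smooth functions on $\widetilde M$, such as $w$, are controlled by a constant. If an eigenfunction satisfies $\phi-\phi(x)=O(r^\sigma)$ with $0<\sigma\le1$, Schauder estimates in the rescaled charts show that it is controlled by $Ar^{\sigma-1}$. By De Giorgi–Nash, this always holds for some $\sigma>0$.

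## 3. From energies to eigenvalues

### 3.1. Expansion of the energy

Put
$$E_t(f)=\frac2t\iint k_t(y,z)\,(f(y)-f(z))^2\,w(y)w(z).$$
We use the same symbol for a quadratic form and its polarization.

Let $S_tf$ be the normalized average of $f\in L^2$ against a smooth bump function of $d_{\tilde g}^2/t$, supported in $\{d_{\tilde g}\le h\}$. Since $S_t1=1$,
$$|S_tf-f|(y)+h|\nabla S_tf|(y)\le Ch^{-d}\int_{d_{\tilde g}(y,z)\le h}|f(z)-f(y)|\,dz .$$
On this domain $k_t\ge ch^{-d}$. Cauchy–Schwarz and the trivial bound $E_t(f)\le Ct^{-1}\|f\|_2^2$ give
$$t^{-1}\|f-S_tf\|_2^2+\|\nabla S_tf\|_2^2+E_t(S_tf)\le CE_t(f). \tag{6}$$

Define
$$\Xi=\tfrac13w\nabla^2w-\tfrac16\,dw\otimes dw-\tfrac16w^2\operatorname{Ric},$$
$$Q(\phi)=\tfrac12(\operatorname{tr}\Xi)|\nabla\phi|^2+\Xi(\nabla\phi,\nabla\phi)-\frac{w^2}{24}\big((\Delta\phi)^2+2|\nabla^2\phi|^2\big).$$

**Proposition 3.1.** *Let $\phi$ be controlled by $G$, with $|\operatorname{div}(w^2\nabla\phi)|\le G$. Put $\omega=\int G^2\eta^{5/2}$. Then*
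$$E_t(\phi)=E(\phi)+t\int_{r>h}Q(\phi)+O(\omega), \tag{7}$$
$$\Big|E_t(\phi,f)+\int f\operatorname{div}(w^2\nabla\phi)\Big|^2\le C\omega\,E_t(f)\qquad(f\in L^2). \tag{8}$$
*The constants depend only on $\tilde g$, $w$, the comparability of $g$ with $\tilde g$, and the chart bounds of Section 2.1.*

*Proof.* **Step 1: the energy.** By (1) and (5), far pairs contribute $O(\omega)$. For a near pair put $W(\tau)=w(\exp\tau v)$. By (4), $\varphi'$ is affine up to $O(G|v|\delta^{3/2})$. Computing its variance on $[0,1]$ gives
$$(\varphi(1)-\varphi(0))^2=\int_0^1\big(\varphi'^2-\tfrac1{12}\varphi''^2\big)d\tau+O(G^2|v|^2\delta^{5/2}).$$
Taylor expansion about any $\tau\in[0,1]$ gives
$$W(0)W(1)=W^2+(1-2\tau)WW'+\tfrac{\tau^2+(1-\tau)^2}2WW''-\tau(1-\tau)W'^2+O(\delta^{5/2}).$$
When multiplying by the curvature term of (3), use
$$(\varphi(1)-\varphi(0))^2W(0)W(1)=(W\varphi')^2(\tau)+O(G^2|v|^2\delta).$$
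We obtain
$$(\varphi(1)-\varphi(0))^2W(0)W(1)j(v)=\int_0^1H_\tau(v_\tau)\,d\tau+O(G^2|v|^2\delta^{5/2}),$$
where
$$H_\tau(v)=\big(w^2+(1-2\tau)w\,dw(v)+\Xi_\tau(v,v)\big)d\phi(v)^2-\tfrac1{12}w^2\,\nabla^2\phi(v,v)^2,$$
$$\Xi_\tau=\tfrac{\tau^2+(1-\tau)^2}2\,w\nabla^2w-\tau(1-\tau)\big(dw\otimes dw+w^2\operatorname{Ric}\big).$$

Multiply by $2/t$, integrate, and apply (2). The remainder contributes $O(\omega)$. So do the base points with $r\le h$, both here and in $E(\phi)$, because $|H_\tau|\le CG^2|v|^2$ on $\mathcal N_\tau$. For $r>h$, (1) lets us replace the fibre of $\mathcal N_\tau$ by the whole tangent space, at total cost $O(\omega)$.

The quadratic part of $H_\tau$ now gives $w^2|\nabla\phi|^2$, and the cubic part gives zero. For the quartic part, use $\int_0^1\Xi_\tau\,d\tau=\Xi$ and
$$\int A(v,v)B(v,v)\,d\Gamma=\tfrac{t^2}4\big(\operatorname{tr}A\operatorname{tr}B+2\langle A,B\rangle\big).$$
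This proves (7).

**Step 2: the rough part of $f$.** Write $f=F+\psi$ with $F=S_tf$. By symmetry, $E_t(\phi,\psi)=\int\psi Z$, where
$$Z(y)=\frac4t\,w(y)\int k_t(y,z)(\phi(y)-\phi(z))w(z)\,dz .$$
For near pairs,
$$(\varphi(1)-\varphi(0))W(1)j=\big(W\varphi'+\tfrac12W\varphi''+W'\varphi'\big)(0)+O(G|v|\delta^{3/2}).$$
With (1) and (5), this gives $|Z+\operatorname{div}(w^2\nabla\phi)|\le CG\eta^{3/2}/h$ for $r>h$. For $r\le h$, each of the two terms satisfies this bound separately. By (6),
$$\Big|E_t(\phi,\psi)+\int\psi\operatorname{div}(w^2\nabla\phi)\Big|\le C\omega^{1/2}E_t(f)^{1/2}.$$

**Step 3: the smooth part of $f$.** By Cauchy–Schwarz, far pairs contribute at most $C\omega^{1/2}E_t(F)^{1/2}$ to $E_t(\phi,F)$. For near pairs, write $F(z)-F(y)=\int_0^1dF(v_\tau)\,d\tau$. For each $\tau$, expand
$$(\varphi(1)-\varphi(0))W(0)W(1)j=\Big(W^2\varphi'+(1-2\tau)\big(\tfrac12W^2\varphi''+WW'\varphi'\big)\Big)(\tau)+O(G|v|\delta^{3/2}).$$
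Apply (2) and complete the fibres as in Step 1. The term with factor $1-2\tau$, multiplied by $dF(v)$, is odd in $v$ and integrates to zero. Near pairs therefore give
$$E(\phi,F)+O\Big(\int G\eta^{3/2}|\nabla F|\Big).$$
Finally $E(\phi,F)=-\int F\operatorname{div}(w^2\nabla\phi)$, since $Gr^{d-1}\to0$ at $x$. Cauchy–Schwarz, (6) and Step 2 now give (8). ∎

Under the same hypotheses, $|\Delta\phi|\le CG$ and $|\nabla^2w|\le C/r$. With $\mathrm{Sc}$ denoting scalar curvature, it follows that
$$Q(\phi)=-\frac{w^2}{12}\,\mathcal C_g(\phi)+O(G^2/r),\qquad 
\mathcal C_g(\phi):=\mathrm{Sc}\,|\nabla\phi|^2+2\operatorname{Ric}(\nabla\phi,\nabla\phi)+|\nabla^2\phi|^2. \tag{9}$$

### 3.2. Reduction to finite dimensions

Both graph Laplacians have a Rayleigh quotient $\widehat E_t/N_t$. For $\mathcal L_t$, we have $\widehat E_t=E_t$ and $N_t=N$. For $\mathcal L_t^\alpha$, the form $\widehat E_t$ is $E_t$ with $w_t$ in place of $w$, and $N_t(f)=\int f^2w_tP_tw_t$. In both cases $\widehat E_t\asymp E_t$ and $N_t\asymp N$, uniformly in $t$.

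Fix $k$. Let $V$ be the span of the eigenfunctions of $\mathcal L$ with eigenvalue at most $\Lambda$, where $\Lambda>\lambda_k$. Let $V^\perp$ be its $N$-orthogonal complement. For $\psi\in V^\perp$, project $\psi=(\psi-S_t\psi)+S_t\psi$ onto $V^\perp$ and use (6):
$$\|\psi\|_2\le C(h+\Lambda^{-1/2})E_t(\psi)^{1/2}, \tag{10}$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that $(\lambda_k+1)N_t\le\frac12\widehat E_t$ on $V^\perp$ for small $t$. All estimates on $V$ below are uniform on its unit sphere.

**Lemma 3.2.** *Let $\varepsilon_t\ge0$ be quadratic forms on $V$ such that*
$$|(\widehat E_t-sN_t)(\phi,\psi)|^2\le\varepsilon_t(\phi)\widehat E_t(\psi)\qquad(\phi\in V,\ \psi\in V^\perp,\ 0\le s\le\lambda_k+1).$$
*Suppose that $\widehat E_t\to E$, $N_t\to N$ and $\varepsilon_t\to0$ on $V$. Then, for small $t$, the $k$-th min–max value of $\widehat E_t/N_t$ lies between the $k$-th eigenvalues of $\widehat E_t-2\varepsilon_t$ and $\widehat E_t$ on $(V,N_t)$.*

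*Proof.* The upper bound is the min–max principle. Let $s$ be the claimed lower bound; we may assume $0\le s\le\lambda_k+1$. Then
$$\begin{aligned}(\widehat E_t-sN_t)(\phi+\psi)&\ge(\widehat E_t-sN_t)(\phi)-2\sqrt{\varepsilon_t(\phi)\widehat E_t(\psi)}+\tfrac12\widehat E_t(\psi)\\&\ge(\widehat E_t-2\varepsilon_t-sN_t)(\phi).\end{aligned}$$
The last expression is nonnegative on a subspace of codimension $k$. ∎

For $\phi\in V$, the function $\operatorname{div}(w^2\nabla\phi)=-m\mathcal L\phi$ is bounded and integrates to zero against $V^\perp$. So Proposition 3.1 applies after adding a constant to the gauge. For $\mathcal L_t$, (8) then allows any form $\varepsilon_t\ge C\omega$.

We also use first-order perturbation theory for symmetric matrices. The $k$-th eigenvalue of $E+B$ on $(V,N)$ is
$$\lambda_k+[B]_k+O(\|B\|^2). \tag{11}$$

## 4. Surfaces

### 4.1. Proof of Theorem 1.2 and Corollary 1.3

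**Step 1: eigenfunctions.** Let $F\in L^3$ and $f=(\mathcal L+1)^{-1}F$. By conformal invariance, near $x$ we have
$$-\operatorname{div}_{\tilde g}(w^2\nabla_{\tilde g}f)=me^{2u}(F-f).$$
Hence $f\in W^{2,3}\subset C^{1,1/3}$ near $x$, with norm at most $C\|F\|_3$. In particular, the elements of $V$ are controlled by constants, and $\omega\le C\int\eta^{5/2}=O(t)$.

Let $(\phi_k)$ be an orthonormal eigenbasis, and suppose that $d\phi_k(x)=0$ for all $k>n$. The map
$$F\mapsto df(x)-\sum_{k\le n}N(f,\phi_k)\,d\phi_k(x)$$
is continuous on $L^3$ and vanishes on every eigenfunction. The eigenfunctions span a dense subspace of $H^1$, hence of $L^3$, so the map is zero. Every smooth $f$ arises from some $F\in L^3$. Thus $|df(x)|\le C\|f\|_2$ for all smooth $f$, which is false. So $\beta_k>0$ for infinitely many $k$. This step holds for both choices of $(w,m)$.

**Step 2: curvature integrals.** Let $K$ be the Gauss curvature. Near $x$,
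$$K\,d\mathrm{vol}_g=(K_{\tilde g}-\Delta_{\tilde g}u)\,d\mathrm{vol}_{\tilde g}.$$
Since $|du|\le C/r$, integration by parts on $\{h<r<R\}$ leaves bounded boundary terms. Hence
$$\int_{r>h}K\Phi=O(1)\qquad\text{for Lipschitz }\Phi\text{ on }\widetilde M. \tag{12}$$
For $\phi\in V$ we have $w^2|\nabla\phi|^2=e^{-2u}(\beta(\phi)+O(r^{1/3}))$. Since $K=O(r^{-2})$, it follows that
$$\int_{r>h}w^2K|\nabla\phi|^2=-\beta(\phi)\int_{h<r<R}e^{-2u}\Delta_{\tilde g}u\,d\mathrm{vol}_{\tilde g}+O(1)=-2\beta(\phi)\mathcal D(h)+O(1). \tag{13}$$

Next,
$$\nabla^2\phi=\nabla^2_{\tilde g}\phi-du\otimes d\phi-d\phi\otimes du+\langle du,d\phi\rangle_{\tilde g}\,\tilde g .$$
In dimension two, the sum of the last three terms has squared $\tilde g$-norm $2|du|_{\tilde g}^2|d\phi|_{\tilde g}^2$. The terms of $|\nabla^2\phi|^2$ containing $\nabla^2_{\tilde g}\phi$ are integrable, because $\nabla^2_{\tilde g}\phi\in L^3$ and $1/r\in L^{3/2}$. Thus
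$$\int_{r>h}w^2|\nabla^2\phi|^2=2\beta(\phi)\mathcal D(h)+O(1).$$

**Step 3: conclusion.** On a surface, $\mathcal C_g(\phi)=4K|\nabla\phi|^2+|\nabla^2\phi|^2$. By (7), (9) and Step 2,
$$E_t(\phi)=E(\phi)+\tfrac12\,t\,\beta(\phi)\mathcal D(h)+O(t). \tag{14}$$
Apply Lemma 3.2 with $\varepsilon_t=CtN$, and then (11). Since $\mathcal D(h)=O(\log(1/h))$, the quadratic error in (11) is $O(t)$. This proves the expansion. Because $u$ is bounded, $\mathcal D$ is bounded exactly when $du\in L^2$.

For an angular metric, $\tilde g=dr^2+r^2(1+O(r^2))d\theta^2$ gives
$$\mathcal D(\sqrt t)=\tfrac12\log(1/t)\int_0^{2\pi}a'^2a^{-4}\,d\theta+O(1).$$
The corollary follows from this and the equivalences recalled in Section 1.2. ∎

### 4.2. Proof of Theorem 1.4

We use $\int(h\eta+\eta^3)=O(t)$, $h\le C\eta$, and $\eta(z)\le C\eta(y)(1+d_g(y,z)/h)$.

**Step 1: the degree.** Put $\vartheta_t=P_t1-1$. By (1) and (3),
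$$\vartheta_t=\int_{|v|<\rho}(j-1)\,d\Gamma+O(\eta^3)=O(\eta^2).$$
If $|\Phi|+r|\nabla\Phi|\le C$, then $\Phi(y)=\Phi(\exp\tau v)+O(\delta)$. Insert (3), apply (2), and complete the fibres as before. This gives
$$\int\Phi\,\vartheta_t=-\frac t6\int_{r>h}K\Phi+O(t). \tag{15}$$

If $F$ is controlled by a constant, its linear Taylor term integrates to zero, so $P_tF=F(1+\vartheta_t)+O(h\eta)$. Taking $F=p$ gives
$$e_t:=w_t-w=-\alpha w\vartheta_t+O(h\eta+\eta^4).$$
In particular $e_t=O(\eta^2)$ and $w_tP_tw_t=m+O(\eta^2)$.

**Step 2: the forms on $V$.** For $\phi\in V$, (1) and (3)–(5) give
$$\frac4t\int k_t(y,z)(\phi(y)-\phi(z))^2w(z)\,dz=2w|\nabla\phi|^2+O(\eta).$$
Expand $w_t(y)w_t(z)$ and use symmetry, (15) and (13):
$$\widehat E_t(\phi)-E_t(\phi)=-2\alpha\int w^2|\nabla\phi|^2\vartheta_t+O(t)=-\tfrac{2\alpha}3\,t\,\beta(\phi)\mathcal D(h)+O(t). \tag{16}$$
Similarly, by (15) and (12),
$$\begin{aligned}N_t(\phi)&=\int w\phi^2P_tw+\int e_t\big(\phi^2P_tw+P_t(w\phi^2)\big)+O(t)\\&=N(\phi)+(1-2\alpha)\int w^2\phi^2\vartheta_t+O(t)=N(\phi)+O(t).\end{aligned}$$

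**Step 3: cross terms.** Let $\psi\in V^\perp$. Cauchy–Schwarz, the identity $N(\phi,\psi)=0$ and (10) give
$$|(\widehat E_t-E_t)(\phi,\psi)|^2+|N_t(\phi,\psi)|^2\le C\Big(\int\eta^4\Big)E_t(\psi)\le CtE_t(\psi).$$
Together with (8), this shows that Lemma 3.2 applies with $\varepsilon_t=CtN$. Replacing $N_t$ by $N$ moves the eigenvalues on $V$ by $O(t)$. Add (14) and (16), and use (11). ∎

## 5. Higher dimensions

In Sections 5.1 and 5.2, $d=3$ and $g$ is angular. Put $\nu=\gamma-\frac12$, so that $\mu=\nu(\nu+1)$. Let $g_0=a^2g_{\mathbb R^3}$ be the model metric in normal coordinates. Its Laplacian satisfies
$$a^2\Delta_0=\partial_r^2+\tfrac2r\partial_r-r^{-2}\mathcal A .$$
Let $\chi$ be a radial cutoff equal to $1$ near $x$.

### 5.1. Eigenfunctions in dimension three

**Lemma 5.1.** *If $\nu>\frac12$, every eigenfunction of $\mathcal L$ is controlled by $Ar^{\sigma-1}$ for some $\sigma>\frac12$. If $\nu\le\frac12$, then for $\sigma>\nu$ close enough to $\nu$, every eigenfunction has the form*
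$$\phi=\phi(x)+\chi r^\nu Y_\phi(\Theta)+\phi^*,\qquad\mathcal AY_\phi=\mu Y_\phi,$$
*where $\phi^*(x)=0$ and $\phi^*$ is controlled by $Ar^{\sigma-1}$. Moreover $Y_\phi\neq0$ for some eigenfunction.*

*Proof.* Let $F\in L^3$ and $f=(\mathcal L+1)^{-1}F$. Then $f$ is Hölder continuous, with norm at most $C\|F\|_3$. In coordinates, $\Delta-\Delta_0=O(r^2)\partial^2+O(r)\partial$. By interior $W^{2,2}$ estimates, the $L^2$ mean of $r^2\Delta_0f$ on $\{s<r<2s\}$ is at most $Cs\|F\|_3$.

Put $\hat f=\chi\,(f-f(x))$ and $H=a^2r^2\Delta_0\hat f$. Then
$$r^{-\sigma}H\in\mathcal H:=L^2(dr/r\otimes a\,d\Theta)\qquad\text{for all }\sigma<1 .$$
Let $(Y_i)$ be an eigenbasis of $\mathcal A$, with eigenvalues $\nu_i(\nu_i+1)$ and $\nu_i\ge0$. Take $\sigma\in(0,1)$ different from all $\nu_i$.

Under the Mellin transform, $a^2r^2\Delta_0$ acts on the $i$-th mode as $(\zeta-\nu_i)(\zeta+\nu_i+1)$. On $\operatorname{Re}\zeta=\sigma$ this is bounded away from zero, uniformly in $i$. So $a^2r^2\Delta_0f^*=H$ has a solution with $\|r^{-\sigma}f^*\|_{\mathcal H}\le C\|F\|_3$.

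The modes of $\hat f-f^*$ are $b_ir^{\nu_i}+b_i'r^{-\nu_i-1}$. Square integrability against $dr/r$ at $0$ forces $b_i'=0$ and $b_0=0$. At infinity $\hat f=0$, so the bound on $f^*$ forces $b_i=0$ for $\nu_i>\sigma$. Thus
$$\hat f=\sum_{0<\nu_i<\sigma}b_i\,r^{\nu_i}Y_i+f^*,$$
and the $b_i$ depend continuously on $F\in L^3$.

If $f$ is an eigenfunction, Section 2.2 shows that $H=O(r)$ in the rescaled $C^{0,1/2}$ norm. Schauder estimates then give $f^*=O(r^\sigma)$ in the rescaled $C^{2,1/2}$ norm. Choose $\frac12<\sigma<\min(\nu,1)$ in the first case, and $\sigma$ just above $\nu$ in the second.

Finally, let $\mathcal AY=\mu Y$ with $Y\ne0$. The function $f=\chi r^\nu Y$ lies in the domain of $\mathcal L$, and $\mathcal Lf=O(r^{\nu-1})\in L^3$. So the continuous map $F\mapsto Y_f$ is nonzero. The eigenfunctions span a dense subspace of $L^3$, so it cannot vanish on all of them. ∎

### 5.2. Positivity of the logarithmic coefficient

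For $\mathcal AY=\mu Y$, define
$$\mathcal R(Y)=-\frac1{12}\int_{r=1}\mathcal C_{g_0}(r^\nu Y)\,a^3\,d\Theta .$$

**Lemma 5.2.** *If $\mu\le3/4$, then $\mathcal R(Y)\ge\frac1{24}\int_{S^2}a^{-1}|\nabla_{S^2}Y|^2\,d\Theta$.*

*Proof.* In this proof $\nabla$, $\Delta$ and $\operatorname{div}$ refer to the round sphere. Put $U=\nabla u$, $b=U\cdot\nabla Y$ and $\langle F\rangle=\int Fe^{-u}d\Theta$. Then
$$\Delta Y=-b-\mu Y,\qquad\langle\operatorname{div}Z\rangle=\langle U\cdot Z\rangle. \tag{17}$$
Since $U\in C^1$, we have $Y\in W^{3,q}$ for all $q<\infty$, which justifies the computations below. Set $X=\nu^2Y^2+|\nabla Y|^2$ and
$$A=\langle|U|^2|\nabla Y|^2\rangle,\quad A_0=\langle|U|^2Y^2\rangle,\quad B=\langle b^2\rangle,$$
$$J=\langle Yb\rangle,\quad D=\langle|\nabla Y|^2\rangle,\quad T=\langle\nabla^2Y(U,\nabla Y)\rangle .$$

The function $r^\nu Y$ is $g_0$-harmonic, and its squared $g_0$-gradient is $a^{-2}r^{2\nu-2}X$. By Bochner's formula, the Hessian term and one of the two Ricci terms in $\mathcal C_{g_0}$ add up to $\frac12\Delta_0(a^{-2}r^{2\nu-2}X)$. At $r=1$,
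$$\operatorname{Ric}_{g_0}=-\nabla^2_{\mathbb R^3}u+du\otimes du-(\Delta u+|U|^2)g_{\mathbb R^3},\qquad a^2\,\mathrm{Sc}_{g_0}=-4\Delta u-2|U|^2,$$
and $\nabla^2_{\mathbb R^3}u(\partial_r,\cdot)=-du$. Therefore
$$12\mathcal R=\big\langle\nabla^2u(\nabla Y,\nabla Y)-2\nu Yb-b^2+(5\Delta u+3|U|^2)X\big\rangle-(1-\nu)(1-2\nu)\langle X\rangle .$$

Apply (17) with $Z=Y\nabla Y$, $Z=b\nabla Y$ and $Z=XU$:
$$\mu\langle Y^2\rangle=D-2J,\qquad\langle\nabla^2u(\nabla Y,\nabla Y)\rangle=2B+\mu J-T,$$
$$\langle X\Delta u\rangle=A+\nu^2A_0-2\nu^2J-2T .$$
Substitution gives
$$12\mathcal R=8A+8\nu^2A_0+B-11T-(\nu+9\nu^2)J-\frac{(1-\nu)(1-2\nu)}{1+\nu}\big((1+2\nu)D-2\nu J\big). \tag{18}$$

It remains to bound $T$. Let $H_0$ be the trace-free part of $\nabla^2Y$. Apply (17) to $Z=\nabla_{\nabla Y}\nabla Y-(\Delta Y)\nabla Y$, whose divergence is $|\nabla^2Y|^2-(\Delta Y)^2+|\nabla Y|^2$. Since $\langle(\Delta Y)^2\rangle=B+\mu D$, we get
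$$\langle|H_0|^2\rangle=T+\tfrac32B+\mu J-(1-\tfrac\mu2)D .$$
A trace-free symmetric $2\times2$ matrix has operator norm $|H_0|/\sqrt2$. Hence
$$T+\tfrac12B+\tfrac\mu2J=\langle H_0(U,\nabla Y)\rangle\le\tfrac14\langle|H_0|^2\rangle+\tfrac12A ,$$
that is, $3T\le2A-\frac12B-\mu J-(1-\frac\mu2)D$.

Insert this in (18) and discard the nonnegative terms $\frac23A+\frac{17}6B$. We obtain $12\mathcal R\ge8\nu^2A_0+\kappa_1\nu J+\kappa_2D$, where, for $0<\nu\le\frac12$,
$$\kappa_1=(1-2\nu)\Big(\frac83+\frac{2(1-\nu)}{1+\nu}\Big)\in\Big[0,\frac{14}3\Big],$$
$$\kappa_2=\frac{11}3\Big(1-\frac\mu2\Big)-\frac{(1-\nu)(1-4\nu^2)}{1+\nu}\ge\frac{31}{24}.$$
Since $J^2\le A_0D$, it follows that $12\mathcal R\ge(\kappa_2-\kappa_1^2/32)D\ge D/2$. ∎

### 5.3. Proof of Theorem 1.5

*Proof of (1).* By Section 2.2 and Lemma 5.1, the elements of $V$ are controlled by $G=Ar^{\sigma-1}$ with $2\sigma+d>4$. So $G^2/r^2$ is integrable, and so is $Q(\phi)$. Also
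$$\omega/t\le\int G^2r^{-2}\eta^{1/2}\to0$$
by dominated convergence. By (7), Lemma 3.2 and (11), the limit is $\big[\int_MQ\big]_k$.

*Proof of (2) and (3).* Take $\sigma$ as in Lemma 5.1, with $\sigma<\frac12$ if $\nu<\frac12$. For $\phi\in V$ we may use the gauge
$$G=C_1\|Y_\phi\|_2\,r^{\nu-1}+C_2\|\phi\|_2\,r^{\sigma-1}.$$
Direct integration gives
$$\omega\le C\|Y_\phi\|_2^2\,t^\gamma+o(t^\gamma)\|\phi\|_2^2, \tag{19}$$
where $C$ does not involve $C_2$.

The metrics $g$ and $g_0$ differ by $O(r^2)$, their Christoffel symbols by $O(r)$, and their Ricci tensors by $O(1)$. By (9), near $x$,
$$Q(\phi)=-\tfrac1{12}p(x)^2\,\mathcal C_{g_0}(r^\nu Y_\phi)+O(r^{\nu+\sigma-4}).$$
The main term is homogeneous of degree $2\nu-4$. So (7) gives
$$E_t(\phi)-E(\phi)=
\begin{cases}\frac12p(x)^2\mathcal R(Y_\phi)\,t\log(1/t)+O(t),&\nu=\frac12,\\[6pt]
\dfrac{p(x)^2\mathcal R(Y_\phi)}{1-2\nu}\,t^\gamma+O(\omega)+o(t^\gamma),&\nu<\frac12 .\end{cases} \tag{20}$$
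Lemma 3.2 and (11) now give statement (3). They also give the expansion in (2), with $c_k=\frac12p(x)^2[\mathcal R(Y_\phi)]_k$.

By Lemma 5.2, $c_k\ge0$. By Lemma 5.1, there is an eigenspace on which $Y_\phi$ does not vanish identically. Its top index $k$ has $c_k>0$.

*Proof of (4).* For these metrics, with $\frac12\le\mu<\frac34$, the constant $C_1$ and the constants of Proposition 3.1 are bounded in terms of $L$ and the fixed data. Lemma 5.2 and the identity $\int a|\nabla Y|^2=\mu\int aY^2$ give $\mathcal R(Y)\ge c_L\|Y\|_2^2$.

Take for $\varepsilon_t$ the multiple of the right side of (19) required by (8). Then (20) gives, on $V$,
$$(E_t-2\varepsilon_t-E)(\phi)\ge\Big(\frac{c_L\,p(x)^2}{1-2\nu}-C_L\Big)\|Y_\phi\|_2^2\,t^\gamma-o(t^\gamma)\|\phi\|_2^2 .$$
The constants $c_L$ and $C_L$ do not depend on $u$, $k$ or $\Lambda$; only the $o(t^\gamma)$ term does. The bracket is positive once $\mu$ is close enough to $3/4$. Choose $k$ as in the proof of (2), and apply Lemma 3.2 and (11). ∎

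## 6. Explicit examples

### 6.1. A singularity with no pointwise blow-up

Let $d=2$, let $\tilde g$ be flat near $x$, and take $a=1+\epsilon\cos n\theta$ with $0<\epsilon<1$. Corollary 1.3 gives
$$\lambda_k(t)=\lambda_k+\frac{\pi n^2\epsilon^2}{4(1-\epsilon^2)^{5/2}}\,\beta_k\,t\log\frac1t+O(t).$$
The case $n=1$, $\epsilon=0.4$ is the factor simulated by Pal [2025]. For even $n$, the map $y\mapsto-y$ is a local isometry. The first-order term of $\mathcal L_tf(x)$ then cancels, and $\mathcal L_tf(x)$ stays bounded for every smooth $f$. The eigenvalues still detect the singularity.

### 6.2. Tame metrics that are not angular

For general tame metrics on a surface, finite energy and continuous extension are different conditions.

- With $u=(\log(1/r))^{-1/4}\cos\theta$, the metric extends continuously, but the bias has order $t\sqrt{\log(1/t)}$ whenever $\beta_k>0$.
- With $u=\sin\log\log(1/r)$, the metric does not extend, but every bias is $O(t)$.

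### 6.3. Crossing the threshold in dimension three

Take $u=s\Theta_3^2$ with $s\ge0$. The eigenvalue $\mu$ is continuous in $s$ and equals $2$ at $s=0$. The odd test function $\Theta_3$ gives
$$\mu\le\frac{\int_{S^2}a\,(1-\Theta_3^2)}{\int_{S^2}a\,\Theta_3^2}\longrightarrow0\qquad(s\to\infty).$$
So every $\mu\in(0,2]$ occurs, and the values in $[\frac12,2]$ occur with a common bound on $\|u\|_{C^2}$. All three-dimensional cases of Theorem 1.5 are therefore realized.
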